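# The asymptotic locality gap of the swap perturbation in sparse portfolio selection

Claude

*Autonomous unpublished manuscript*

We study the search for a long-only portfolio with the fewest assets, given a return target and a risk bound. Di Lorenzo et al. proposed for this problem a basin hopping method whose perturbation swaps up to 20 held assets with assets that are not held. We determine what such swaps can guarantee when the weights are re-optimized exactly on the perturbed support. Let the covariance matrix consist of $r$ factors and a positive definite residual whose condition number, after diagonal scaling, is at most $\kappa$. With at most $p\ge r+2$ swaps, the asymptotic worst-case ratio between the sizes of a locally optimal and a sparsest portfolio is exactly $\kappa^2p/(p-r-1)$. With $p\le r+1$ it is infinite. If no scaling is needed and $p\ge r+2$, the ratio lies between $2\kappa-1$ and $2\kappa\sqrt{p/(p-r-1)}-1$. We also show that the original method, which uses a Frank–Wolfe local optimizer, has no such guarantee when its smoothing parameter is small enough. It can be trapped at a portfolio with arbitrarily many assets when two suffice and the condition number is arbitrarily close to one.

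**Keywords:** zero-norm programming; portfolio selection; basin hopping method; locality gap; factor models

## 1. Introduction

Consider $n$ assets with expected returns $\mu\in R^n$ and covariance matrix $Q$. Let $e$ be the vector of all ones, and let $\|x\|_0$ count the nonzero components of $x$. The fully invested long-only portfolios with expected return $\beta$ form the polytope
$$P=\{x\in R^n:\ \mu^Tx=\beta,\ e^Tx=1,\ x\ge0\}.$$
Given a risk level $\alpha$, the *sparsest portfolio problem* is
$$\min\ \|x\|_0\quad\text{s.t.}\quad x\in P,\quad x^TQx\le\alpha. \tag{1}$$
We assume that it is feasible and denote its optimal value by $K$.

In [8], Di Lorenzo, Liuzzi, Rinaldi, Schoen and Sciandrone replace (1) by
$$\min\ f(x)=\sum_{i=1}^n\log(\epsilon+x_i)\quad\text{s.t.}\quad x\in P,\quad x^TQx\le\alpha. \tag{2}$$
They prove that the global minimizers of (2) accumulate at solutions of (1) as $\epsilon\to0$, and they search for these minimizers by monotonic basin hopping (MBH). The distinctive part of their method is the perturbation, which exchanges the values of $\min\{20,0.5\|x\|_0\}$ nonzero variables with those of as many null variables. The method performs well on market data, but its authors point out that it has no guarantee on the quality of the solution. We ask what guarantee this perturbation can give, and how the guarantee depends on the number of swapped pairs.

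We express the answer in terms of an approximate factor structure, in the spirit of [6]. For $\kappa\ge1$ and an integer $r\ge0$, let $\mathcal M(\kappa,r)$ be the class of instances of (1) in which
$$Q=FF^T+E,\qquad F\in R^{n\times r},\qquad D\preceq E\preceq\kappa D \tag{3}$$
for some positive definite diagonal matrix $D$. The returns and the factor loadings are unrestricted. One may take for $\kappa$ the condition number of the residual correlation matrix, and $\kappa=1$ gives the classical factor model. Let $\mathcal M_0(\kappa,r)$ be the subclass in which $D$ is a multiple of the identity.

Local search has long been used for portfolios with cardinality constraints [12], and optimality with respect to multiple swaps has been considered in regression [9]. In [11], exchange methods have been analysed for optimal design. The closest guarantees concern sparse convex minimization without further constraints, where exchange methods match the best $K$-sparse value with $O(\kappa^2K)$ variables, $\kappa$ being a restricted condition number [4,13]. In [4], the quadratic order is shown to be necessary for a gradient-based exchange rule, and a linear lower bound is noted for exhaustive local search. Other methods need only $O(\kappa K)$ variables [4,5], and the exponent of $\kappa$ cannot be lowered under a small-set expansion hypothesis [10]. Convex relaxations have been analysed in terms of eigenvalues in [14] and in terms of rank in [2,15]. We know of no earlier bound, in either direction, for swaps under the budget, return and sign constraints of (1).

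The contributions of this work are the following.

- On $\mathcal M(\kappa,r)$, local search with at most $p$ swaps and exact re-optimization has asymptotic locality gap exactly $\kappa^2p/(p-r-1)$ if $p\ge r+2$. The gap is infinite otherwise. The lower bounds hold for every local optimizer that stays within the perturbed support.
- On $\mathcal M_0(\kappa,r)$, with $p\ge r+2$, the budget constraint makes the gap linear in $\kappa$. It tends to $2\kappa-1$ as $p\to\infty$.
- With the local optimizer of [8] and sufficiently small $\epsilon$, the gap is infinite already on $\mathcal M_0(\kappa,0)$, for every $\kappa>1$ and any number of swaps.

In Section 2, we define the local search and its gap. Section 3 proves the upper bounds, and Section 4 constructs the examples. In Section 5, we turn to the original method. Section 6 contains some final comments.

## 2. The swap neighbourhood and its locality gap

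In this section, we separate the perturbation from the local optimizer. For a set $T$ of assets, let
$$R(T)=\min\{x^TQx:\ x\in P,\ x_i=0\ \ \forall i\notin T\},$$
with $R(T)=+\infty$ if there is no such portfolio. This is the value of a convex quadratic programme. We call $T$ *feasible* if $R(T)\le\alpha$. A *$p$-neighbour* of $T$ is a set $T'$ with $|T'|=|T|$ and $1\le|T'\setminus T|\le p$.

**Swap with exact re-optimization ($p$-SWAP) algorithm**

1. Let $T$ be a feasible set.
2. If $T\setminus\{i\}$ is feasible for some $i\in T$, remove $i$ from $T$ and repeat Step 2.
3. If $R(T')<R(T)$ for some $p$-neighbour $T'$, set $T=T'$ and go to Step 2. Otherwise exit.

The algorithm terminates because $(|T|,R(T))$ decreases lexicographically. We call a feasible set *$p$-stable* if neither step can change it. Since $R$ does not increase when assets are added, no proper subset of a $p$-stable set is feasible.

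Our examples have a stronger property. A feasible set $T$ is *$p$-isolated* if no other feasible set $T'$ satisfies $|T'|\le|T|$ and $|T'\setminus T|\le p$. Such a set is $p$-stable. It also traps every method that swaps at most $p$ pairs and then looks for a feasible point within the perturbed support, however it chooses the pairs, the objective and the acceptance rule.

Adapting the terminology of [1], we define the *asymptotic locality gap* $\Gamma_p(\kappa,r)$ as the infimum of the numbers $\rho\ge0$ for which there is a constant $C_0$ such that
$$|T|\le\rho K+C_0$$
for every instance in $\mathcal M(\kappa,r)$ and every $p$-stable set $T$. The gap $\Gamma^0_p(\kappa,r)$ is defined in the same way on $\mathcal M_0(\kappa,r)$. Throughout the paper we write
$$m=r+1,\qquad \theta=\kappa\sqrt{\frac{p}{p-m}}\quad\text{for }p>m.$$
We denote by $\|\cdot\|$ the Euclidean norm, and we set $\|z\|_D^2=z^TDz$ and $z(J)=\sum_{i\in J}z_i$. The restriction $z_J$ of $z$ to $J$ is extended by zeros when needed.

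## 3. Upper bounds on the number of assets

In this section, we show that a stable set cannot be much larger than a sparsest one. As in [4,13], we compare the gain from inserting variables with the cost of deleting others. The new difficulty is to preserve the equalities and the signs without losing a constant factor. The next two propositions show that the equalities make deletions only slightly more expensive, whereas each of them may use up one insertion. Their trace arguments are related to those used for greedy column removal in [3,7].

**PROPOSITION 3.1** *Let $M\in R^{k\times N}$, and let $q$ be a positive integer with $N\ge q(q+1)k$. There is a vector $w\ge-e$, with at least $q$ components equal to $-1$, such that*
$$Mw=0,\qquad \|w\|^2\le\frac{q}{1-qk/N}.$$

*Proof* Let $\Pi$ be the orthogonal projector onto the row space of $M$, and let $J$ index its $q$ smallest diagonal entries. The matrix $\Pi_{JJ}$ is positive semidefinite and has trace at most $qk/N<1$. Let $z_J=(I-\Pi_{JJ})^{-1}e$, let $z$ vanish outside $J$, and set $w=-(I-\Pi)z$. Then $Mw=0$, $w_J=-e$ and
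$$\|w\|^2=e^T(I-\Pi_{JJ})^{-1}e\le\frac q{1-qk/N}\le q+1.$$
Thus the squares of the components outside $J$ sum to at most one, so that $w\ge-e$. ■

**PROPOSITION 3.2** *Let $V\subseteq R^a$ be a subspace of codimension at most $m$, and let $p>m$. Let $\gamma$ be a linear function, and let $v\in V$ satisfy $v\ge0$ and $\gamma(v)>0$. There is $u\in V$ with $u\ge0$, $\|u\|_0\le p$ and*
$$2\gamma(u)-\|u\|^2\ \ge\ \frac{p-m}{\max\{a,p\}}\,\frac{\gamma(v)^2}{\|v\|^2}.$$

*Proof* Let $\sigma_j$ be the maximum of $2\gamma(u)-\|u\|^2$ over the nonnegative $u\in V$ with $\|u\|_0\le j$. Taking the best multiple of $v$ gives $\sigma_a\ge\gamma(v)^2/\|v\|^2$, which settles the case $a\le p$. For $p<j\le a$ we claim that
$$\sigma_{j-1}\ge\Big(1-\frac1{j-m}\Big)\sigma_j. \tag{4}$$

Let $u$ attain $\sigma_j$. We may assume that its support $J$ has exactly $j$ elements. Let $V_J$ be the space of the vectors of $V$ supported in $J$, and let $\Pi$ be the orthogonal projector onto it. As $u_J>0$, the vector $u$ maximizes the concave objective over all of $V_J$. Hence
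$$\sigma_j=\|u\|^2,\qquad 2\gamma(z)-\|z\|^2=\sigma_j-\|z-u\|^2\quad\forall z\in V_J.$$

For $i\in J$ we have $\Pi_{ii}>0$, and the squared distance from $u$ to the hyperplane $\{z\in V_J:z_i=0\}$ is $u_i^2/\Pi_{ii}$. Since $\sum_{i\in J}\Pi_{ii}=\dim V_J\ge j-m$, the smallest of these squared distances is at most $\sigma_j/(j-m)$. Let $z$ be the projection of $u$ onto a nearest hyperplane. The ball of $V_J$ with centre $u$ and radius $\|z-u\|$ crosses none of the hyperplanes, so that $z\ge0$. As $\|z\|_0\le j-1$, this proves (4).

Applying (4) for $j=a,\dots,p+1$, we get $\sigma_p\ge\sigma_a(p-m)/(a-m)$, and the assertion follows. ■

By rescaling the coordinates, Proposition 3.2 also holds with $\kappa\|\cdot\|_D^2$ in place of $\|\cdot\|^2$.

**THEOREM 3.3** *If $p\ge r+2$, then $\Gamma_p(\kappa,r)\le\theta^2$ and $\Gamma^0_p(\kappa,r)\le2\theta-1$.*

*Proof* Fix $\eta\in(0,1/4)$ and set
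$$N=\lceil p^3/\eta\rceil,\qquad \theta_\eta=\frac{\theta}{(1-\eta)(1-2\eta)}.$$
Let $T$ be $p$-stable and let $x$ attain $R(T)$. The support of $x$ is all of $T$. Let $x^\star$ solve (1), with support $T^\star$. Define
$$A=T^\star\setminus T,\qquad B=T\setminus T^\star,\qquad C=T\cap T^\star,$$
and let $a,b,c$ be the sizes of these sets. Put $b'=b-N$ and $\hat a=\max\{a,p\}$. We may assume that
$$b'>8\kappa^2p/\eta^3, \tag{5}$$
since otherwise $|T|\le K+N+8\kappa^2p/\eta^3$. In particular $A\ne\emptyset$, for otherwise $T^\star$ would be a feasible proper subset of $T$.

Let $B_0$ consist of the $N$ indices of $B$ with the smallest values of $D_{ii}x_i^2$, and let $\omega^2$, with $\omega>0$, be the largest of these $N$ values. Setting $d=x^\star-x$, $Z=\|d\|_D^2$ and $X=\|d_A\|_D^2$, we have
$$Z\ge X+\|d_C\|_D^2+b'\omega^2. \tag{6}$$

*Deletions.* Apply Proposition 3.1 to the matrix whose column $i\in B_0$ is $x_i(1,\mu_i,F_{i1},\dots,F_{ir})^T$. It has $k=r+2\le p$ rows, so the hypothesis holds for every $q\le p$. Setting $h^q_i=w_ix_i$, we obtain a vector $h^q$ supported in $B_0$ such that
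$$e^Th^q=\mu^Th^q=0,\qquad F^Th^q=0,\qquad \|h^q\|_D^2\le\frac{q\omega^2}{1-\eta}. \tag{7}$$
The vector $x+h^q$ is nonnegative and vanishes at $q$ or more indices of $B_0$. Moreover $x^TQh^q=0$, because $x$ attains $R(T)$ and $x_T>0$.

The portfolio $x+h^1\in P$ is supported in a proper subset of $T$, so its risk exceeds $\alpha$. By (3) and (7), it follows that
$$x^{\star T}Qx^\star\le\alpha<R(T)+2\kappa\omega^2. \tag{8}$$

*Insertions.* For $u\in R^A$ define the linear functions
$$\tau(u)=\frac{u(A)}{x^\star(A)},\qquad \Delta(u)=u+\tau(u)\,d_T,$$
$$2\gamma(u)=-2x^TQ\Delta(u)-\tau(u)\big(\|F^Td\|^2+\eta Z\big).$$
Note that $e^T\Delta(u)=0$ for all $u$, so the budget imposes no condition on $u$. The subspace
$$V=\{u\in R^A:\ \mu^T\Delta(u)=0,\ F^T\Delta(u)=\tau(u)F^Td\}$$
has codimension at most $m$. It contains $x^\star_A$, since $\tau(x^\star_A)=1$ and $\Delta(x^\star_A)=d$. Using (8), and then (5) and (6), we get
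$$2\gamma(x^\star_A)=R(T)-x^{\star T}Qx^\star+d^TEd-\eta Z\ge(1-\eta)Z-2\kappa\omega^2\ge(1-2\eta)Z.$$
Proposition 3.2 therefore gives a nonnegative $\bar u\in V$ with $\|\bar u\|_0\le p$ and
$$2\gamma(\bar u)-\kappa\|\bar u\|_D^2\ \ge\ \frac{p-m}{\hat a}\,\frac{(1-2\eta)^2Z^2}{4\kappa X}>0. \tag{9}$$

*The swap.* Let $u$ be a positive multiple of $\bar u$ with $\tau=\tau(u)\le1$, and consider
$$y=x+\Delta(u)+(1-\tau)h^p.$$
This vector equals $u$ on $A$, $(1-\tau)x+\tau x^\star$ on $C$, and $(1-\tau)(x+h^p)$ on $B$. Hence $y\in P$. It holds at most $p$ assets outside $T$ and omits at least $p$ assets of $T$. Its support is thus contained in a $p$-neighbour of $T$, and stability gives $y^TQy\ge R(T)$.

On the other hand, $F^T(y-x)=\tau F^Td$, so that (3) yields
$$y^TQy-R(T)\le2x^TQ\Delta(u)+\tau^2\|F^Td\|^2+\kappa\|u\|_D^2+\kappa\|\tau d_T+(1-\tau)h^p\|_D^2.$$
By convexity, the last squared norm is at most $\tau^2Z/\eta+\|h^p\|_D^2/(1-\eta)$. Using $\tau^2\le\tau$, (7) and the definition of $\gamma$, we obtain
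$$\big[2\gamma(u)-\kappa\|u\|_D^2\big]+Z\Big(\eta\tau-\frac{\kappa\tau^2}{\eta}\Big)\le\frac{\kappa p\,\omega^2}{(1-\eta)^2}. \tag{10}$$

Let $\tau_0=\eta^2/(2\kappa)$, and suppose that $\tau(\bar u)>\tau_0$. Choose $u$ with $\tau(u)=\tau_0$. The bracket in (10) is nonnegative by concavity and (9). The second term equals $\eta^3Z/(4\kappa)$, which exceeds $2\kappa p\omega^2$ by (5) and (6). This contradicts (10).

Hence $\tau(\bar u)\le\tau_0$, and we can take $u=\bar u$. The second term in (10) is then nonnegative, and (9) and (10) give
$$Z\le2\theta_\eta\,\omega\sqrt{\hat aX}. \tag{11}$$

*Case I: the class $\mathcal M(\kappa,r)$.* By (6), $Z\ge2\omega\sqrt{b'X}$. Thus (11) gives $b'\le\theta_\eta^2\hat a$, and
$$|T|=b+c\le\theta_\eta^2(K+p)+N.$$

*Case II: the class $\mathcal M_0(\kappa,r)$.* After rescaling $Q$ and $\alpha$, we have $D=I$. Put
$$U=\sqrt{\hat aX}/\omega,\qquad W=\sqrt c\,\|d_C\|/\omega,\qquad \rho=2\theta_\eta-1.$$
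The budget constraint gives $d(A)+d(C)=x(B)\ge b'\omega$. By the Cauchy–Schwarz inequality, $U+W\ge b'$. Completing squares, we also have
$$X/\omega^2\ge2\rho U-\rho^2\hat a,\qquad \|d_C\|^2/\omega^2\ge2(\theta_\eta-1)W-(\theta_\eta-1)^2c.$$
We insert these bounds in (6) and use (11), which reads $Z/\omega^2\le2\theta_\eta U$. Since $\rho-\theta_\eta=\theta_\eta-1\ge0$, we get
$$\rho^2\hat a+(\theta_\eta-1)^2c\ \ge\ 2(\theta_\eta-1)(U+W)+b'\ \ge\ \rho b'.$$
Now add $\rho c$ to both sides and note that $(\theta_\eta-1)^2+\rho=\theta_\eta^2\le\rho^2$. It follows that $b'+c\le\rho(\hat a+c)$, and hence
$$|T|\le(2\theta_\eta-1)(K+p)+N.$$

In both cases the additive terms depend only on $\eta$, $\kappa$ and $p$. Letting $\eta\to0$ completes the proof. ■

## 4. Markets with large isolated portfolios

In this section, we show that the first bound of Theorem 3.3 is attained for all $\kappa$, $r$ and $p\ge r+2$, and that the second is attained in the limit of large $p$.

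The first market has two groups of assets whose equally weighted portfolios have the same risk. Any useful investment in the first group must be accompanied by $m$ small hedging positions, one for the return constraint and one for each factor.

**THEOREM 4.1** *Let $\kappa\ge1$ and $r\ge0$, and let $p,a,b$ be positive integers. Assume that either $p\le r+1$, or $p\ge r+2$ and $b<\theta^2(a-2p)$. Then some instance in $\mathcal M(\kappa,r)$ has $K\le a+r+1$ and a $p$-isolated set of size $b$.*

*Proof* Take disjoint sets $A$, $B$ and $H=\{h_0,\dots,h_r\}$ with $|A|=a$ and $|B|=b$. Let
$$\psi(x)=\kappa\big(a\|x_A\|^2+b\|x_B\|^2\big)-\frac{\kappa-1}2\big(x(A)-x(B)\big)^2.$$
For a small $\zeta>0$, define the market by
$$x^TQx=\psi(x)+\|x_H\|^2+\zeta^{-4}\sum_{k=1}^r\big(\zeta x(A)-x_{h_k}\big)^2,\qquad \mu^Tx=\zeta x(A)-x_{h_0},\qquad\beta=0.$$
Let $D$ have diagonal entries $a$ on $A$, $b$ on $B$ and $1$ on $H$. Since
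$$(x(A)-x(B))^2\le2\big(a\|x_A\|^2+b\|x_B\|^2\big),$$
condition (3) holds with $x^TEx=\psi(x)+\|x_H\|^2$. Finally, set
$$\alpha=\frac{\kappa+1}2+\frac\delta2,\qquad 
\delta=\begin{cases}\kappa/b&\text{if }p\le m,\\[2pt] \kappa/b-\kappa/\big(\theta^2(a-2p)\big)&\text{if }p>m.\end{cases}$$
By assumption, $\delta>0$.

The equally weighted portfolio on $B$ belongs to $P$ and has risk $(\kappa+1)/2$, so $B$ is feasible. Next, spread the weight $1/(1+m\zeta)$ equally over $A$ and give each asset of $H$ the weight $\zeta/(1+m\zeta)$. This portfolio belongs to $P$ and has no factor risk. Its risk tends to $(\kappa+1)/2$ as $\zeta\to0$. Hence $K\le a+m$ for small $\zeta$.

Let $T'\ne B$ satisfy $|T'|\le b$ and $|T'\setminus B|\le p$. Put $i=|B\setminus T'|$ and $j=|T'\cap A|$, so that $i\ge\max\{1,|T'\setminus B|\}$. As there are finitely many such sets, it suffices to show that $T'$ is infeasible for all small $\zeta$.

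Suppose instead that $T'$ supports a feasible portfolio $x^\zeta$ along a sequence $\zeta\to0$. The constraints imply
$$|\zeta x^\zeta(A)-x^\zeta_{h_k}|\le\zeta^2\sqrt\alpha,\qquad k=0,\dots,r.$$
Thus $x^\zeta_H\to0$. If some $h_k$ is missing from $T'$, then also $x^\zeta(A)\to0$. Let $y$ be a limit point and put $t=y(A)$. Then $y(B)=1-t$ and $\psi(y)\le\alpha$, and $t=0$ unless $H\subseteq T'$. Since $y$ vanishes at $i$ indices of $B$,
$$b\|y_B\|^2=b\sum_{l\in B}(y_l-1/b)^2+1-2t\ge i/b+1-2t. \tag{12}$$

*Case I: $t=0$.* By (12), $\psi(y)\ge(\kappa+1)/2+\kappa/b>\alpha$, a contradiction.

*Case II: $t>0$.* Then $j\ge1$ and $j+m=|T'\setminus B|\le\min\{i,p\}$. In particular $p>m$ and
$$j\le(j+m)\frac{p-m}p\le i\,\frac{p-m}p.$$
Using (12) and $\|y_A\|^2\ge t^2/j$, we get
$$\psi(y)-\frac{\kappa+1}2\ \ge\ \frac{\kappa i}b-2t+\frac{\kappa(a-2p)}j\,t^2\ \ge\ \frac{\kappa i}b-\frac{j}{\kappa(a-2p)}. \tag{13}$$
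The right-hand side is at least $i\delta$. Hence $\psi(y)>\alpha$, again a contradiction. ■

If $p\le r+1$, we take $a=1$ and let $b\to\infty$. Otherwise we let $a\to\infty$ with $b$ as large as allowed. Together with Theorem 3.3, this gives the main result.

**COROLLARY 4.2** *For all $\kappa\ge1$, $r\ge0$ and $p\ge1$,*
$$\Gamma_p(\kappa,r)=\begin{cases}\dfrac{\kappa^2p}{p-r-1}&\text{if }p\ge r+2,\\[8pt] +\infty&\text{if }p\le r+1.\end{cases}$$

For $p=20$, the limit used in [8], the gap is as follows.

| Number of factors $r$ | 0 | 1 | 3 | 9 | 18 | $\ge19$ |
|---|---|---|---|---|---|---|
| $\Gamma_{20}(\kappa,r)/\kappa^2$ | $20/19$ | $10/9$ | $5/4$ | $2$ | $20$ | $\infty$ |

We now turn to the class $\mathcal M_0$. The following device produces an arbitrary linear term in the risk constraint at the price of one additional asset, labelled $0$.

**PROPOSITION 4.3** *Let $1\le\kappa_0<\kappa$, and let $G(y)=y^TE_0y+2\ell^Ty+\ell_0$ with $I\preceq E_0\preceq\kappa_0I$. For every sufficiently small $\zeta>0$, some instance in $\mathcal M_0(\kappa,0)$ has the feasible region*
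$$\{(1-\zeta,\ \zeta y):\ e^Ty=1,\ y\ge0,\ G(y)\le0\},$$
*provided that this set is nonempty.*

*Proof* Write $x=(x_0,z)$. Set $\mu^Tx=x_0$, $\beta=1-\zeta$, $\alpha=\beta^2-\zeta^2\ell_0$ and
$$x^TQx=x_0^2+z^TE_0z+\frac{2\zeta}{1-\zeta}\,x_0\,\ell^Tz.$$
The points of $P$ are the vectors $(1-\zeta,\zeta y)$ with $y$ in the unit simplex, and they satisfy $x^TQx-\alpha=\zeta^2G(y)$. As $\zeta\to0$, $Q$ tends to a matrix with spectrum in $[1,\kappa_0]$. For small $\zeta$ it is therefore positive definite with condition number below $\kappa$. ■

**THEOREM 4.4** *For all $\kappa\ge1$, $r\ge0$ and $p\ge1$, we have $\Gamma^0_p(\kappa,r)\ge2\kappa-1$. Consequently, $\lim_{p\to\infty}\Gamma^0_p(\kappa,r)=2\kappa-1$.*

*Proof* It suffices to prove the lower bound for $r=0$. For $\kappa=1$, take $Q=I$, $\mu=\beta e$ and $\alpha=1/n$, so that only the set of all assets is feasible.

For $\kappa>1$, fix $\kappa_0\in(1,\kappa)$ and $\rho\in(0,2\kappa_0-1)$. Take disjoint sets $A$ and $B$ of sizes $a$ and $b=\lfloor\rho a\rfloor$. Let $y^\star$ and $\bar y$ be the equally weighted portfolios on $A$ and on $B$. Put $d=y^\star-\bar y$ and $\nu=\|d\|^2=1/a+1/b$. We apply Proposition 4.3 to
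$$G(y)=\kappa_0\|y-\bar y\|^2-\frac{\kappa_0-1}{\nu}\big(d^T(y-\bar y)\big)^2-\nu\,y(A).$$
On the simplex, $d^T(y-\bar y)=\nu t$ with $t=y(A)$. Hence $G(\bar y)=G(y^\star)=0$. The set $\{0\}\cup B$ is therefore feasible, and $K\le a+1$.

Suppose that $y$ holds $j\le p$ assets of $A$ and omits $i\ge\max\{1,j\}$ assets of $B$. If $j=0$, then $G(y)\ge\kappa_0/b^2>0$. If $j\ge1$ and $p\nu<1$, then
$$G(y)\ge\frac{\kappa_0i}{b^2}+\frac{\kappa_0(1-p\nu)}jt^2-\nu t\ge\frac{i}{b^2}\Big(\kappa_0-\frac{(b\nu)^2}{4\kappa_0(1-p\nu)}\Big).$$
This is positive for large $a$, because $b\nu\le1+\rho<2\kappa_0$ and $\nu\to0$. Thus $\{0\}\cup B$ is $p$-isolated, and $\Gamma_p^0(\kappa,0)\ge\rho$. Letting $\rho\to2\kappa_0-1$ and $\kappa_0\to\kappa$ gives the lower bound. The limit follows from Theorem 3.3. ■

## 5. Basin hopping with the Frank–Wolfe method

In this section, we consider the method of [8] itself. Its local optimizer, called FW1-RD, starts from a possibly infeasible point $x^0$ and takes as $x^{k+1}$ a minimizer of $\nabla f(x^k)^Tx$ over the feasible region of (2). For $k\ge1$, the variables that vanish in $x^k$ are fixed to zero. The optimizer exits when $x^k$ already solves its subproblem. By its *output* we mean the last iterate, or any limit point if it does not exit. MBH accepts the output only if it lowers $f$.

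The first iteration of FW1-RD may leave the perturbed support, so the lower bounds of Section 4 do not apply to it directly. The next result shows that its worst case is nevertheless unbounded.

**THEOREM 5.1** *Let $\kappa>1$, $b\ge1$ and $n\ge b+3$. There are an instance in $\mathcal M_0(\kappa,0)$, with $n$ assets and $K=2$, and a feasible portfolio $\bar x$, with $b+2$ assets, such that the following hold for all sufficiently small $\epsilon>0$:*

*(i) $\bar x$ is a strict local minimizer of (2);*

*(ii) if $x^0$ is obtained by swapping any number of nonzero components of $\bar x$ with null ones, then every output $x$ of FW1-RD started at $x^0$ satisfies $f(x)\ge f(\bar x)$.*

*Proof* Besides asset $0$ of Proposition 4.3, we use a special asset $1$ and $n-2$ *ordinary* assets. Let $\sigma=1/(100b^3)$ and
$$G(y)=\|y\|^2-2gy_1-(1/b-\sigma),$$
where $g$ is chosen below. Let $S_0$ be the set of points of the simplex with $G(y)\le0$ and $y_1=0$. It is compact and independent of $g$, and each of its points has at least $b+1$ positive components. Hence there is $\delta>0$ such that each point of $S_0$ has $b+1$ components not smaller than $\delta$.

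For a small $t>0$, let $\bar y$ give the weight $t$ to asset $1$ and the weight $s=(1-t)/b$ to each of $b$ ordinary assets. Define $g$ by $G(\bar y)=0$, that is,
$$2gt=\sigma-2t/b+(1+1/b)t^2.$$
Since $gt\to\sigma/2$ as $t\to0$, we can fix $t\le1/(2b)$ such that
$$g\ge1,\qquad gt\le\sigma,\qquad 2t<\delta^{b+1},\qquad \frac{1/t-1/s}{g-t+s}>4b^2. \tag{14}$$
Indeed, the last ratio tends to $2/\sigma=200b^3$. Note that $s\ge1/(2b)\ge t$.

Apply Proposition 4.3 with $\kappa_0=1$ and $\zeta\le1/2$, and set $\bar x=(1-\zeta,\zeta\bar y)$. The unit vector $\chi$ of asset $1$ satisfies $G(\chi)\le0$, so $K=2$. Put $\varepsilon=\epsilon/\zeta$ and assume that $\varepsilon\le t^2$. On the feasible region, $f$ differs by a constant from
$$\varphi(y)=\sum_i\log(1+y_i/\varepsilon).$$

(i) Consider the Lagrangian $\varphi+(\Lambda/2)G-\xi e^Ty$, with
$$\Lambda=\frac{1/(\varepsilon+t)-1/(\varepsilon+s)}{g-t+s},\qquad \xi=\frac1{\varepsilon+s}+\Lambda s.$$
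Its partial derivatives at $\bar y$ vanish on the support of $\bar y$. Elsewhere they equal $1/\varepsilon-\xi$, which is positive for small $\varepsilon$. By (14), we also have $\Lambda>4b^2$ for small $\varepsilon$. Hence the Karush–Kuhn–Tucker conditions hold with strict complementarity.

A critical direction $u$ vanishes outside the support of $\bar y$ and satisfies $e^Tu=0$ and $(\bar y-g\chi)^Tu=0$. These equations force $u_1=0$. Along such a direction, the second derivative of the Lagrangian is $(\Lambda-(\varepsilon+s)^{-2})\|u\|^2$, which is positive if $u\neq0$. The second-order sufficient condition gives (i).

(ii) Suppose first that only ordinary assets are swapped. By symmetry, $x^0$ is then a feasible stationary point with $f(x^0)=f(\bar x)$, and FW1-RD exits at once.

Suppose next that asset $0$ or asset $1$ is swapped. All the null assets of $\bar x$ are ordinary, so $x^0$ holds at least $b+1$ ordinary assets. Let $\hat y$ be equally weighted on $b+1$ of them. Then
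$$G(\hat y)=\sigma-\frac1{b(b+1)}\le-\frac1{4b^2}.$$
As the weight of asset $0$ is constant on the feasible region, the first subproblem minimizes $w^Ty$, where $w_i=1/(\varepsilon+x^0_i/\zeta)$. Let $W=w^T\hat y$. If asset $1$ is not swapped, then $W\le2b$ and $w_1\ge1/(2t)$. If it is swapped, then $W\le1/t$ and $w_1\ge1/t^2$. In both cases, (14) gives
$$\frac{w_1}W\ge\frac1{4bt}\ge25b^2g>1+8b^2(g+1). \tag{15}$$

Let $y$ be feasible with $y_1>0$, and define
$$y'=y+y_1(\hat y-\chi),\qquad \lambda=\min\{1,\,8b^2(g+1)y_1\},\qquad y''=(1-\lambda)y'+\lambda\hat y.$$
We have $y'_1=0$ and $\|y'\|^2\le\|y\|^2+2y_1$, so that $G(y')\le2(g+1)y_1$. By convexity, $G(y'')\le0$. Furthermore, by (15),
$$w^Ty''\le w^Ty-y_1\big(w_1-W-8b^2(g+1)W\big)<w^Ty.$$
Thus every solution of the first subproblem has $y_1=0$. This variable stays at zero, and so the output corresponds to a point $y\in S_0$. Using (14) and $\varepsilon+s\le1$, we conclude that
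$$\varphi(y)\ge\log\frac{\delta^{b+1}}{\varepsilon^{b+1}}>\log\frac{2t}{\varepsilon^{b+1}}\ge\varphi(\bar y).\qquad■$$

In this example, a larger position in asset $1$ would make all the ordinary assets unnecessary, but the logarithm rewards keeping that position as small as possible. Step 2 of the $p$-SWAP algorithm detects the redundancy immediately.

## 6. Concluding remarks

We have determined the asymptotic guarantee that $p$ swaps can give for the sparsest portfolio problem on the class $\mathcal M(\kappa,r)$, when the local optimizer stays within the perturbed support. A guarantee exists exactly when $p\ge r+2$. It is attained by solving convex quadratic programmes on neighbouring supports. Increasing $p$ reduces the loss due to the factors and to the return constraint, but no fixed $p$ removes the factor $\kappa^2$.

These results describe the worst points at which a run can stop. They do not bound the number of moves, nor the probability that a random start leads to a bad point. The additive constant in Theorem 3.3 has not been optimized, and Theorem 5.1 requires $\epsilon$ to be small in terms of the instance. On the class $\mathcal M_0(\kappa,r)$, we have identified the gap only in the limit of large $p$. Its exact value for fixed $p\ge r+2$, which lies between $2\kappa-1$ and $2\theta-1$, remains open.

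## References

[1] V. Arya, N. Garg, R. Khandekar, A. Meyerson, K. Munagala, and V. Pandit, *Local search heuristics for k-median and facility location problems*, SIAM J. Comput. 33 (2004), pp. 544–562.

[2] A. Askari, A. d'Aspremont, and L. El Ghaoui, *Approximation bounds for sparse programs*, SIAM J. Math. Data Sci. 4 (2022), pp. 514–530.

[3] H. Avron and C. Boutsidis, *Faster subset selection for matrices and applications*, SIAM J. Matrix Anal. Appl. 34 (2013), pp. 1464–1499.

[4] K. Axiotis and M. Sviridenko, *Sparse convex optimization via adaptively regularized hard thresholding*, J. Mach. Learn. Res. 22 (2021).

[5] K. Axiotis and M. Sviridenko, *Iterative hard thresholding with adaptive regularization: Sparser solutions without sacrificing runtime*, arXiv:2204.08274, 2022.

[6] G. Chamberlain and M. Rothschild, *Arbitrage, factor structure, and mean-variance analysis on large asset markets*, Econometrica 51 (1983), pp. 1281–1304.

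[7] F.R. de Hoog and R.M.M. Mattheij, *Subset selection for matrices*, Linear Algebra Appl. 422 (2007), pp. 349–359.

[8] D. Di Lorenzo, G. Liuzzi, F. Rinaldi, F. Schoen, and M. Sciandrone, *A concave optimization-based approach for sparse portfolio selection*, Optim. Methods Softw. (2011), DOI:10.1080/10556788.2011.577773.

[9] H. Hazimeh and R. Mazumder, *Fast best subset selection: Coordinate descent and local combinatorial optimization algorithms*, Oper. Res. 68 (2020), pp. 1517–1537.

[10] H. Lin, V. Mirrokni, and D.P. Woodruff, *The condition-number barrier in sparse least squares*, arXiv:2608.02588, 2026.

[11] V. Madan, M. Singh, U. Tantipongpipat, and W. Xie, *Combinatorial algorithms for optimal design*, in *Proceedings of the 32nd Conference on Learning Theory*, 2019.

[12] A. Schaerf, *Local search techniques for constrained portfolio selection problems*, Comput. Econ. 20 (2002), pp. 177–190.

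[13] S. Shalev-Shwartz, N. Srebro, and T. Zhang, *Trading accuracy for sparsity in optimization problems with sparsity constraints*, SIAM J. Optim. 20 (2010), pp. 2807–2832.

[14] D. Wei, *On two relaxations of quadratically-constrained cardinality minimization*, arXiv:1210.5225, 2012.

[15] S. Yi and Y. Li, *Relax-and-sparsify approximation algorithms for sparse ridge regression*, arXiv:2611.19738, 2026.
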